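# HOW MUCH REPLICATION CAN CAUSAL STRUCTURE REPLACE? A SHARP EXPONENTIAL SEPARATION FOR REFERENCE-FREE AUDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a reference-free causal audit, each source answers fixed conditional-independence (CI) queries under its own unknown Yes/No convention, and the auditor requests extra answers to align the sources. A recent result gives audits on $n$ variables that need no extra answers under DAG structure and $\lfloor n/4\rfloor$ under regular-Gaussian structure. We determine how large this gap can be. Over all audits with elementary CI queries, the maximum is $(1/36+o(1))\,n^2 2^n$. The lower bound comes from an explicit audit whose DAG cost is zero even with arbitrarily many latent variables. The upper bound holds for every query set and reporting graph. For each fixed conditioning order $d\ge2$, the maximum gap is $\Theta(n^{d+2})$. The improvement also holds at equal query budgets: $3s+O(\sqrt s)$ queries of order at most two give DAG cost zero and Gaussian cost exactly $s$, while every audit with gap $s\ge1$ needs at least $3s+3$ queries.

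## 1 INTRODUCTION

Suppose a coordinating hospital reports the low-order CI relations among some clinical variables, and many smaller clinics each report a few higher-order relations. Any site may have exchanged the meanings of Yes and No. If no question is answered twice, comparing answers cannot expose such an exchange. The auditor can pay for repeated answers, or can use the fact that a reversed report may be inconsistent with every causal model. Some of this benefit has nothing to do with causality, because the CI relations of any Gaussian distribution already constrain one another. *How many repeated answers can a DAG assumption save beyond those saved by Gaussian structure?*

Anonymous (2026) introduced this model and expressed its replication cost through differences between feasible CI profiles. That paper's main theorem places a four-statement obstruction on disjoint quartets of variables and obtains a saving of $\lfloor n/4\rfloor$ answers, or one per 24 queries. To our knowledge it is the only previous separation for this problem, and it comes with no upper bound over audits.

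We find the largest saving asymptotically, both as a function of the number of variables and per query. Let $N_n=\binom n2 2^{n-2}$ be the number of elementary CI statements. Our contributions are:

- **Three-statement causal rigidity.** Two DAG models that agree on all proper subsets of a variable set differ on at most two further statements of that set. This supplies exponentially many obstructions of the minimum possible size, three.
- **Sharp exponential separation.** An explicit audit has DAG cost zero and Gaussian cost at least $(2/9-o(1))N_n$. No audit has a gap above $(2/9+o(1))N_n$.
- **Optimal saving per query.** A second construction raises the saving per query from $1/24$ to the optimal $1/3-o(1)$. With the earlier budget of $6n$ queries of order at most two, it saves $2n-O(\sqrt n)$ answers.

## 2 RELATED WORK

The audit model and the cost formula in Prop. 1 are due to Anonymous (2026). We also borrow that paper's layout of one central source with many satellites, and its observation that complementary three-variable profiles must be full and empty. Its obstructions occupy disjoint variables, which limits their number to $n/4$. Ours overlap, so both the DAG and the Gaussian analyses require different arguments.

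Redundancy among CI statements has been studied as a means of detecting and correcting test errors (Faller & Janzing, 2026; Harviainen et al., 2026). These works observe that two DAGs can differ in a single statement, a fact behind our simplest upper bound. They treat individual wrong answers, whereas a source here reverses an entire block. Our rigidity proofs use the known effect of conditioning on ancestors and non-ancestors (Lauritzen et al., 1990; Sadeghi, 2017).

The local rules of Gaussian CI are the gaussoid axioms of Lněnička & Matúš (2007). We use the view of Boege & Kahle (2019), in which statements are squares of a hypercube and the rules act within three-dimensional cells. Lem. 3 is a variant of known realizability results for undirected graphs (Lněnička & Matúš, 2007) and for pairs of statements (Boege, 2022). Our upper bounds use the hypergraph colouring theorem of Pippenger & Spencer (1989) and Kahn (1996), and the zero-pattern bound of Rónyai et al. (2001).

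## 3 PROBLEM SETUP

Let $V$ be a set of $n\ge4$ variables. We write $(ij|K)$ for the elementary statement $X_i\perp\!\!\!\perp X_j\mid X_K$, and juxtaposition for union. The statement has *endpoints* $i,j$, *order* $|K|$ and *support* $ijK$. All queries in this paper are elementary. The set $Q_{n,d}$ of statements of order at most $d$ has size

$$N_{n,d}=\binom n2\sum_{k=0}^d\binom{n-2}{k},\qquad N_{n,n-2}=N_n .$$

A *profile* is the set of statements on $V$ that hold in a model. We compare three families:

- $\mathcal F_{\rm DAG}$, the d-separation profiles of DAGs on $V$;
- $\mathcal F_{\rm Amb}$, the profiles induced on $V$ by DAGs on arbitrary finite supersets of $V$;
- $\mathcal F_{\rm Gauss}$, the profiles of Gaussians with positive-definite covariance.

Every DAG has a faithful regular-Gaussian distribution (Spirtes et al., 2000), so $\mathcal F_{\rm DAG}\subseteq\mathcal F_{\rm Amb}\subseteq\mathcal F_{\rm Gauss}$.

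An *audit* $G$ is a bipartite graph, without isolated vertices, between sources and a query set $Q$. Along an edge $(k,q)$, source $k$ reports $\mathbf 1[q\in Y]\oplus t_k$, where the profile $Y\in\mathcal F$ and the polarity bits $t_k$ are unknown. Any missing edge may be added at unit cost. The *replication cost* $\mathsf A_{\mathcal F}(G)$ is the least number of added edges after which the reports determine every $t_k\oplus t_\ell$, whatever $Y$ and $t$ are.

The $c$ components of $G$ partition $Q$ into *blocks*. A statement *flips* between $Y$ and $Y'$ if it lies in their symmetric difference $Y\oplus Y'$. An *$\mathcal F$-difference* is a set $(Y\oplus Y')\cap Q$ with $Y,Y'\in\mathcal F$. A *coarsening* is a partition of $Q$ into unions of blocks. It is *$\mathcal F$-identifying* if no union of its parts, other than $\varnothing$ and $Q$, is an $\mathcal F$-difference. Let $p_{\mathcal F}(G)$ be the largest number of parts in such a coarsening.

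**Proposition 1** (Cost formula; Anonymous, 2026)**.** $\mathsf A_{\mathcal F}(G)=c-p_{\mathcal F}(G)$.

App. A recalls the short proof. The quantity we study is

$$\operatorname{gap}(G)=\mathsf A_{\rm Gauss}(G)-\mathsf A_{\rm DAG}(G)=p_{\rm DAG}(G)-p_{\rm Gauss}(G).\tag{1}$$

Since $\mathsf A_{\rm DAG}\le\mathsf A_{\rm Amb}$, upper bounds on (1) remain valid when latent variables are allowed.

## 4 SHARP BOUNDS ON THE EVIDENCE REPLACED BY CAUSAL STRUCTURE

We first find sets of three statements that DAGs cannot flip. We then pack these sets into the CI table, prove that the resulting gap is asymptotically the largest possible, and finally treat small query budgets.

### 4.1 Three-Statement Causal Rigidity

For distinct variables $a,b,u,v$, put

$$T_{uv}=\{(ab|uv),\ (au|bv),\ (av|bu)\}.$$

**Theorem 1** (Three-statement rigidity)**.** *Let $Y,Y'\in\mathcal F_{\rm Amb}$.*

*(a) If $Y$ and $Y'$ agree on every statement whose support is a proper subset of $W$, then at most two statements with support $W$ flip.*

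*(b) If they agree on $(ab|u)$, $(au|b)$, $(ab|v)$ and $(av|b)$, then some statement of $T_{uv}$ does not flip.*

*Proof sketch.* Call a true statement with support $W$ new if smaller supports do not already force it through the local Gaussian rules. Two new statements cannot share an endpoint. In a DAG, however, every new statement has the topologically last variable of $W$ as an endpoint. Each profile therefore has at most one new statement on $W$, which gives (a). Part (b) passes a statement from one profile to the other and back, using ancestry once. App. B gives both proofs.

**Remark 1** (Where Gaussians differ). The statements with support $W$ correspond to the edges of the complete graph on $W$. A DAG can have one new edge there, while a Gaussian can have any matching of new edges (Lem. 3).

### 4.2 Exponential Evidence Separation

Fix $2\le d\le n-2$. For each $W\subseteq V$ of size $r$ with $4\le r\le d+2$, choose $\lfloor\binom r2/3\rfloor$ disjoint triples of statements with support $W$. Viewed as edge sets, the triples are paths when $r\in\{4,5\}$ and matchings when $r\ge6$; App. C.1 constructs them. Each triple is answered by its own *satellite* source. One *central* source answers the rest of $Q_{n,d}$, including all of $Q_{n,1}$. Call this audit $G_{n,d}$.

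**Theorem 2** (Exponential evidence separation)**.** *For all $n\ge4$ and $2\le d\le n-2$,*

$$\mathsf A_{\rm DAG}(G_{n,d})=\mathsf A_{\rm Amb}(G_{n,d})=0,\qquad \mathsf A_{\rm Gauss}(G_{n,d})\ge\max\Big\{\frac1{27},\ \frac29-\frac1{d+1}\Big\}\,N_{n,d}.$$

*Proof sketch.* If the central block does not flip, a flipped satellite of minimal support contradicts Thm. 1(a). The case in which it flips reduces to this one. For Gaussians, each matching satellite is itself a profile, so the union of any two is a difference. An identifying coarsening must therefore group these satellites at least in threes. There are about $N_{n,d}/3$ of them when $d$ is large, and the cost is at least two thirds of that number. App. C gives the full count.

**Remark 2** (The alignment is easy to compute). On the DAG side, the auditor can process supports in increasing size, predict each satellite's answers from smaller supports, and orient the satellite by majority vote. This takes $O(dN_{n,d})$ table look-ups (App. C.2).

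### 4.3 A Matching Bound for Every Audit

A different audit might use irregular blocks, or omit queries so as to hide Gaussian inconsistencies. The next theorem shows that neither choice improves the leading constant.

**Theorem 3** (Universal upper bounds)**.**

*(a) Every audit with $m\ge3$ queries has $\operatorname{gap}(G)\le\lfloor m/3\rfloor-1$.*

*(b) For every $\eta>0$ and all sufficiently large $n$, every audit on $n$ variables has $\operatorname{gap}(G)\le(2/9+\eta)N_n$.*

*Proof sketch.* Every set of at most two statements is a DAG difference, which gives (a). For (b), start from an optimal DAG coarsening with $p$ parts. Certain triples of statements, called corners, cannot flip between Gaussians unless one of two nearby statements, called pins, also flips. We merge a small random set of parts into a centre. Double counting and a hypergraph matching then give at least $p-(2/9+o(1))N_n$ disjoint triples of parts, each containing a corner whose pins lie in the centre. These triples cannot flip without the centre. After a spanning forest of corners is added to the centre, the centre cannot flip without them either. The complete argument is in App. D.

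**Corollary 1** (The largest separation)**.** *Over all audits on $n$ variables,*

$$\max_G\ \operatorname{gap}(G)=\Big(\frac29+o(1)\Big)N_n=\Big(\frac1{36}+o(1)\Big)n^2\,2^n .$$

*Over audits of order at most $d$, where $2\le d\le n-2$, the maximum lies between $N_{n,d}/27$ and $N_{n,d}/3$. Both statements remain true if only audits with $\mathsf A_{\rm Amb}(G)=0$ are allowed.*

This follows by combining Thms. 2 and 3, with $d=n-2$ for the first statement.

### 4.4 Optimal Separation per Query

The construction of Anonymous (2026) uses few queries, all of order at most two. Its separation is also *total*: the DAG cost is zero, and the Gaussian cost is $c-1$, the same as with no structural assumption. Our second construction keeps these features.

**Theorem 4** (Total separation at the optimal rate)**.**

*(a) For every integer $1\le s\le (n-2)^2/4$, there is an audit with $s+1$ sources and $3s+5\lceil2\sqrt s\rceil+1$ queries, all of order at most two, such that*

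$$\mathsf A_{\rm DAG}=\mathsf A_{\rm Amb}=0,\qquad \mathsf A_{\rm Gauss}=s .$$

*(b) Every audit of order at most $d$ with $\mathsf A_{\rm Gauss}=c-1$ has $c=O(n^2\log(d+2))$.*

*Proof sketch.* Fix $a,b$ and use one satellite $T_{uv}$ for each edge $uv$ of a bipartite graph. The statements needed by Thm. 1(b) involve only one of $u$ and $v$, so $O(\sqrt s)$ central queries serve all satellites. For Gaussians, each covariance entry $\sigma_{uv}$ switches its own satellite. Part (b) counts zero patterns of minors. See App. E.

**Remark 3** (Two senses of optimality). By Thm. 3(a), the number of queries in Thm. 4(a) is optimal up to an additive $O(\sqrt s)$. By Thm. 4(b), the largest total separation at order two is $\Theta(n^2)$, and higher orders gain at most a logarithmic factor.

## 5 NUMERICAL COMPARISON

Table 1 evaluates the proved bounds at small sizes. The two columns for Thm. 2 use inequality (2) of App. C.3. The constructions tie with the earlier one at $n=4$, and Thm. 4 exceeds it for every $n\ge5$.

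Table 1: Gaps achieved with DAG cost zero, and the upper bound of Thm. 3(a).

| $n$ | Earlier $\lfloor n/4\rfloor$ | Thm. 4 | Thm. 2, $d=2$ | Thm. 2, $d=n-2$ | Upper bound |
|---|---|---|---|---|---|
| 4 | 1 | 1 | $\ge1$ | $\ge1$ | 7 |
| 6 | 1 | 4 | $\ge15$ | $\ge27$ | 79 |
| 8 | 2 | 9 | $\ge70$ | $\ge257$ | 596 |
| 10 | 2 | 16 | $\ge210$ | $\ge2012$ | 3839 |

## 6 CONCLUSION

Relative to Gaussian structure, DAG structure can replace $(1/36+o(1))n^22^n$ replicated answers and no more. Per query, the best possible saving tends to one third. Both limits are attained asymptotically with arbitrary latent variables. The results concern elementary queries, deterministic polarities and worst-case identification, as does the theorem they improve. The leading constant at a fixed conditioning order remains open, as does the need for the logarithm in Thm. 4(b).

## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs, none of which relies on computer enumeration. Table 1 is obtained by substituting into the stated formulas.

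# Appendix

## A PRELIMINARIES AND PROOF ROADMAP

This appendix collects known facts, with proofs for convenience. Apps. B–E prove Thms. 1–4 in order. Thm. 2 uses Thm. 1(a), Thm. 4 uses Thm. 1(b), and Thm. 3 is independent of the other three.

### A.1 The cost formula

*Proof of Prop. 1.* Two pairs $(Y,t)$ and $(Y',t')$ give the same reports exactly when, in each component, either all queries and polarities flip or none do. Relative polarities are therefore always determined exactly when the blocks form an identifying partition. Adding edges produces a coarsening. One with $p$ parts needs at least $c-p$ added edges, and a spanning tree on the components within each part uses exactly that many. □

### A.2 Gaussian cells

For distinct $i,j,k$ and $L\subseteq V\setminus ijk$, the corresponding *cell* consists of three *opposite pairs* of statements:

$$\{(ij|L),(ij|Lk)\},\qquad\{(ik|L),(ik|Lj)\},\qquad\{(jk|L),(jk|Li)\}.$$

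**Lemma 1** (Cell patterns)**.** *A Gaussian profile meets a cell in no statement, one statement, two opposite pairs, or all six statements. Consequently:*

- *(R1) If two distinct non-opposite statements of a cell hold, so do their opposites.*
- *(R2) If both statements of an opposite pair hold, so do both statements of another pair in that cell.*
- *(R3) If all six statements flip between two Gaussian profiles, one profile contains all six.*

*Proof.* Let $\rho$ denote correlation given $X_L$. Then $(ij|L)$ means $\rho_{ij}=0$, and $(ij|Lk)$ means $\rho_{ij}=\rho_{ik}\rho_{jk}$. If none of the three correlations vanishes, at most one statement holds, since two equations of the second kind would force some $\rho^2=1$. If exactly one, two or three correlations vanish, we get one statement, two opposite pairs or all six, respectively. Rules (R1) and (R2) can be read from this list. For (R3), the only two sizes in $\{0,1,4,6\}$ with sum six are $0$ and $6$. □

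These rules also apply to $\mathcal F_{\rm Amb}\subseteq\mathcal F_{\rm Gauss}$.

### A.3 Conditioning on one more variable

**Lemma 2** (Ancestor rule)**.** *In a DAG, let $z\notin ijL$. If $z$ is an ancestor of a vertex of $ijL$, then $(ij|L)$ implies $(ij|Lz)$. Otherwise $(ij|Lz)$ implies $(ij|L)$.*

*Proof.* By Lauritzen et al. (1990), $(ij|K)$ holds exactly when $K$ separates $i$ from $j$ in the moral graph of the smallest ancestral set containing $ijK$. In the first case, the moral graphs for $L$ and $Lz$ coincide. In the second, the graph for $L$ is a subgraph of the graph for $Lz$ and does not contain $z$. A path in it that avoids $L$ therefore also avoids $Lz$. □

## B PROOF OF THREE-STATEMENT RIGIDITY

*Proof of Thm. 1(a).* Call $(ij|K)$ *inherited* in $Y$ if, for some $z\in K$ and $L=K\setminus z$, the profile $Y$ contains $(ij|L)$ and at least one of $(iz|L)$ and $(jz|L)$. Inherited statements belong to $Y$ by (R1). Call the other members of $Y$ *new*. By (R2),

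$$(ij|K)\text{ new}\ \Longrightarrow\ (ij|K\setminus z)\notin Y\quad\text{for every }z\in K.\tag{$*$}$$

We claim that $Y$ has at most one new statement with support $W$. Let $z$ be the last vertex of $W$ in a topological order of a DAG inducing $Y$. If $(ij|K)\in Y$ has support $W$ and $z\in K$, Lem. 2 gives $(ij|K\setminus z)\in Y$. By $(*)$, every new statement with support $W$ thus has $z$ as an endpoint. Two such statements would have the form $(zi|Lj)$ and $(zj|Li)$. Rule (R1) would then give $(zi|L)\in Y$, contradicting $(*)$. This proves the claim.

Whether a statement with support $W$ is inherited depends only on statements supported on proper subsets of $W$. So $Y$ and $Y'$ have the same inherited statements with support $W$, and each has at most one more. □

*Proof of Thm. 1(b).* Suppose that all of $T_{uv}$ flips. By (R1), each profile satisfies

$$(au|bv)\wedge(av|bu)\iff(au|b)\wedge(av|b).$$

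The right side has the same truth value in both profiles. Since both statements on the left flip, each profile contains exactly one of them. After exchanging $Y$ with $Y'$ and $u$ with $v$ if necessary, we have

$$Y\cap T_{uv}=\{(ab|uv),(au|bv)\},\qquad Y'\cap T_{uv}=\{(av|bu)\}.$$

Rule (R1) gives $(ab|v)\in Y$, and hence $(ab|v)\in Y'$. Since $(ab|uv)\notin Y'$, Lem. 2 shows that $u$ is not an ancestor of $a$, $b$ or $v$ in the DAG inducing $Y'$. Applying Lem. 2 to $(av|bu)$ gives $(av|b)\in Y'$, and hence $(av|b)\in Y$. Finally, (R1) applied to $(av|b)$ and $(au|bv)$ gives $(av|bu)\in Y$, a contradiction. □

## C PROOF OF THE EXPONENTIAL SEPARATION

### C.1 The satellite triples

For $r=4$, use the paths $\{12,23,34\}$ and $\{31,14,42\}$. For $r=5$, use $\{12,23,34\}$, $\{13,35,52\}$ and $\{24,45,51\}$.

For $r\ge6$, put $h=\lfloor\binom r2/3\rfloor$ and keep $3h$ edges of $K_r$. These edges have a proper colouring with $h$ colours, some possibly unused, because $K_6$ is 5-edge-colourable, $K_r$ is always $r$-edge-colourable, and $h\ge r$ for $r\ge7$.

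We balance the colouring by the standard exchange argument (McDiarmid, 1972). If two colour classes differ in size by at least two, their union has a path component with one more edge from the larger class. Swapping colours on this path lowers the sum of squared class sizes. The process therefore ends with $h$ matchings of size three.

### C.2 The DAG cost

Let $Y,Y'\in\mathcal F_{\rm Amb}$, and suppose that the flipped queries form a union of blocks of $G_{n,d}$.

*Case 1: the central block does not flip.* If some satellite flips, choose one whose support $W$ is minimal. Every statement supported on a proper subset of $W$ is queried and does not flip. Three statements with support $W$ do flip, contradicting Thm. 1(a). So no query flips.

*Case 2: the central block flips.* By (R3), on each three-element subset of $V$, one of the two profiles contains all six statements. Subsets sharing a pair $ij$ select the same profile, because they share $(ij|\varnothing)$. Any two three-element subsets are joined by a chain of such overlaps, so one profile, say $Y$, contains every $(ij|\varnothing)$. A Gaussian realizing $Y$ has diagonal covariance, so $Y$ contains all statements.

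The queries that do not flip are then exactly $Y'\cap Q_{n,d}$. This set is a union of satellites. It is also the difference between $Y'$ and the empty profile of a complete DAG. By Case 1 it is empty, so every query flips.

The blocks thus form an identifying partition, and $\mathsf A_{\rm Amb}=\mathsf A_{\rm DAG}=0$.

*The procedure in Remark 2.* If the central report on some three-element subset has one or four Yes answers, the central source is unreversed. If it has two or five, the source is reversed. Otherwise the report is constant on $Q_{n,1}$, and we orient it as all No. This is wrong only when $Y$ contains all statements, in which case the empty profile with all polarities reversed gives the same reports and the same relative polarities.

Now process supports in increasing size. By App. B, predicting Yes exactly for the inherited statements makes at most one error per support. Majority vote therefore orients each satellite correctly, and each prediction takes $O(d)$ look-ups.

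### C.3 The Gaussian cost

**Lemma 3** (Matchings are Gaussian profiles)**.** *If $M$ is a matching on $W\subseteq V$, then $Y_M=\{(ij|W\setminus ij):ij\in M\}$ belongs to $\mathcal F_{\rm Gauss}$.*

*Proof.* A centred regular Gaussian is specified by the precision matrix of $X_W$, the regression matrix of $X_{V\setminus W}$ on $X_W$, and the residual covariance. It satisfies all of $Y_M$ exactly when that precision matrix vanishes on $M$. The parameters with this property form a nonempty open subset $\Omega$ of a linear space. On $\Omega$, each conditional covariance is a rational function.

Let $(ij|K)\notin Y_M$. We give a point of $\Omega$ at which this statement fails. In each case, every variable not mentioned is independent of all the others.

- If $ij\notin M$, let $X_i$ and $X_j$ have correlation $1/2$.
- If $ij\in M$ and there is $z\in W\setminus ijK$, use a faithful Gaussian for $i\leftarrow z\to j$.
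- If $ij\in M$ and there is $z\in K\setminus W$, use a faithful Gaussian for $i\to z\leftarrow j$.

These cases are exhaustive, and $(ij|K)$ fails in each. In the last two, $(ij|W\setminus ij)$ holds. Every edge of $M$ other than $ij$ has an endpoint that is independent of all other variables, so its statement holds as well.

The conditional covariance of each statement outside $Y_M$ is thus a nonzero rational function on $\Omega$. The product of these finitely many functions is nonzero at some point of $\Omega$, and that point has profile $Y_M$. □

Let $s_P$ and $s_M$ count the path and matching satellites, and put $s=s_P+s_M$. A path is a disjoint union of two matchings. By Lem. 3, each single satellite is a Gaussian difference, and so is the union of any two matching satellites.

Take an optimal Gaussian-identifying coarsening, and let $g$ be the number of parts not containing the central block. Each such part has at least two satellites, so $g\le s/2$. If it has exactly two, at least one is a path. Give weight $2/3$ to each path and $1/3$ to each matching. Every such part then has weight at least one, so $g\le(2s_P+s_M)/3$. By Prop. 1,

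$$\mathsf A_{\rm Gauss}(G_{n,d})=s-g\ \ge\ \max\Big\{\frac{s_P+s_M}2,\ \frac{s_P+2s_M}3\Big\}.\tag{2}$$

*The constant $1/27$.* Since $\binom r2$ is $0$ or $1$ modulo $3$, we have $\lfloor\binom r2/3\rfloor\ge\frac3{10}\binom r2$ for $r\ge4$. Since $3\binom{n-2}2\ge1+(n-2)$, at least a quarter of $Q_{n,d}$ has order at least two. Hence $s/2\ge3N_{n,d}/80\ge N_{n,d}/27$.

*The constant $2/9$.* A support of size $r=2,3,4,5$ contributes $0,0,\frac23,1$, respectively, to $(s_P+2s_M)/3$. A support of size $r\ge6$ contributes at least $\frac29(\binom r2-1)$. In every case the contribution is at least

$$\frac29\binom r2-\frac r4=\binom r2\Big(\frac29-\frac1{2(k+1)}\Big),\qquad k=r-2 .$$

It remains to show that the mean of $1/(k+1)$ over $0\le k\le d$, with weights $\binom{n-2}k$, is at most $2/(d+1)$. The ratio $\binom{n-2}k/\binom dk$ is nondecreasing in $k$, and $1/(k+1)$ is decreasing. By Chebyshev's sum inequality, the mean is at most

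$$2^{-d}\sum_{k=0}^d\binom dk\frac1{k+1}=\frac{2^{d+1}-1}{2^d(d+1)}<\frac2{d+1}.$$

This completes the proof of Thm. 2. □

## D PROOF OF THE UNIVERSAL UPPER BOUNDS

### D.1 Identifying parts have at least three queries

Given $(ij|K)$, order the variables as $K$, then $i$, then $j$, then the rest. Take the complete DAG in this order and delete $i\to j$. Only $i$ and $j$ are nonadjacent, and $K$ separates them. Every separator must contain their common parents and exclude their common children, so it equals $K$. The profile is therefore $\{(ij|K)\}$.

The empty set is also a DAG profile, so every set of at most two queries is a DAG difference. If $p_{\rm DAG}\ge2$, all parts of an optimal DAG coarsening thus have at least three queries. For $m\ge3$ we obtain $p_{\rm DAG}\le\lfloor m/3\rfloor$. Thm. 3(a) follows from (1) and $p_{\rm Gauss}\ge1$. □

### D.2 Corners and pins

A *corner* of a cell consists of one statement from each opposite pair.

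**Lemma 4** (Corner lemma)**.** *Let $\{x,y,z\}$ be a corner, let $x',y'$ be opposite to $x,y$, and let $Y,Y'\in\mathcal F_{\rm Gauss}$.*

1. *If $x,y,z$ flip, then $x'$ or $y'$ flips.*
2. *If $x,y,z,x',y'$ all flip, then $x'$ and $y'$ hold in the same profile.*
3. *If $x'$ and $y'$ flip and hold in the same profile, then $x$ or $y$ flips.*

*Proof.* By (R1), $x\wedge y$ is equivalent to $x'\wedge y'$ in each profile. This gives item 3.

For item 1, suppose that neither $x'$ nor $y'$ flips. By the same equivalence, $x$ and $y$ hold in different profiles. By symmetry assume $x,z\in Y$ and $y\in Y'$. Rule (R1) gives $x'\in Y$, so $x'\in Y'$. Applying (R1) to $x'$ and $y$ gives $x\in Y'$, although $x$ flips.

For item 2, suppose that $x'\in Y$ and $y'\in Y'$. Then $y\notin Y$, since otherwise (R1) would give $y'\in Y$. Likewise $x\notin Y'$, so $x\in Y$. Thus $Y$ contains $x$ and $x'$ but not $y$, and (R2) gives $z\in Y$. By symmetry $z\in Y'$, although $z$ flips. □

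We use the following theorem of Pippenger & Spencer (1989) and Kahn (1996). This form appears in Kang et al. (2021, Thm. 2.4 and the subsequent comment on multi-hypergraphs).

**Colouring theorem.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If every vertex of a 3-uniform multi-hypergraph lies in at most $D'$ edges, and every two vertices lie together in at most $\delta D'$ edges, then the edges can be partitioned into at most $(1+\varepsilon)D'$ matchings.*

### D.3 Proof of Thm. 3(b)

Fix $0<\varepsilon<1$. Write $N=N_n$, $D=3(n-2)$ and $p=p_{\rm DAG}(G)$. If $p=1$ the gap is zero, so assume $p\ge2$. Call the parts of an optimal DAG coarsening *units*. By App. D.1 we may *mark* exactly three queries in each unit. In particular $p\le N/3$.

**Step 1: many corners are marked.** Each statement lies in exactly $n-2$ cells, one for each choice of the third variable. Hence there are $N(n-2)/6$ cells. Two distinct statements lie in at most one common cell: the cell's three variables are determined by the endpoints if these differ, and by the endpoints and conditioning sets otherwise.

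Call a cell *clean* if its marked statements belong to distinct units. Each unit has three pairs of marked statements, so at most $3p$ cells are not clean.

From each clean cell with six marked statements, select two complementary corners. From each clean cell with five, select one fully marked corner. For every selected corner, fix two marked statements opposite to two of its members, and call them its *pins*. The three members and two pins lie in five distinct units.

Let $\mathcal C$ be the set of selected corners. A clean cell with $f$ marked statements contributes at least $f-4$ corners, and $f-4\le2$ in every cell. The sum of $f$ over all cells is $3p(n-2)$. Therefore

$$|\mathcal C|\ge3p(n-2)-\tfrac23N(n-2)-6p,\qquad\text{so}\qquad\frac{|\mathcal C|}D\ge p-\frac{2N}9-\frac{2p}{n-2}.\tag{3}$$

Say that a corner *meets* the three units containing its members. A unit meets at most one selected corner per cell, and so at most $D$ in total. This gives $|\mathcal C|/D\le p/3$. Two distinct units $U,U'$ have marked statements in at most nine common cells. Consequently:

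$$\text{at most nine selected corners meet }U\text{ and have a member or a pin in }U'.\tag{4}$$

**Step 2: a small random set holds the pins.** Make each unit a *seed* independently with probability $\varepsilon$, and let $\xi$ be the number of seeds. Call a corner of $\mathcal C$ *active* if both its pins lie in seeds. This has probability $\varepsilon^2$.

Let $Z_U$ count the active corners meeting $U$. It is a sum of at most $D$ indicators, so $\mathbb EZ_U\le\varepsilon^2D$. Two of these indicators are independent unless their corners have pins in a common unit. By (4), each is independent of all but at most 18 of them, itself included. Hence $\operatorname{Var}Z_U\le18D$. With $D'=\lceil\varepsilon^2D\rceil$,

$$\mathbb E\,(Z_U-D')_+\le\mathbb E\,|Z_U-\mathbb EZ_U|\le\sqrt{18D}.$$

Delete at most $\sum_U(Z_U-D')_+$ active corners so that each unit meets at most $D'$ of the rest. The remaining corners form a 3-uniform multi-hypergraph on the units, with codegrees at most nine by (4). For large $n$ we have $9\le\delta D'$. The colouring theorem then gives a set $\mathcal M$ of active corners, no two meeting the same unit, with

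$$\mathbb E|\mathcal M|\ge\frac{\varepsilon^2|\mathcal C|-p\sqrt{18D}}{(1+\varepsilon)D'}\ge\frac{|\mathcal C|}D-\frac{\varepsilon p}3-o(1)\,p.\tag{5}$$

The term $o(1)$ depends only on $n$ and $\varepsilon$.

**Step 3: remove a spanning forest.** Delete from $\mathcal M$ the at most $\xi$ corners that meet a seed. Form a multigraph on the $3\xi$ marked statements of the seeds, in which each remaining corner is an edge joining its two pins. Choose a spanning tree in each component, and call the corresponding corners *forest corners*. There are at most $3\xi$ of them. Call the other remaining corners *retained*, and let $g\ge|\mathcal M|-4\xi$ be their number.

Since $\mathbb E\xi=\varepsilon p$, inequalities (3) and (5) show that, for all $n\ge n_0(\varepsilon)$, some choice of seeds gives

$$g\ge p-\frac{2N}9-5\varepsilon p.\tag{6}$$

Fix such a choice. For each retained corner, merge the three units it meets into one part. Merge all other units into a *centre*. The centre contains every seed and every unit met by a forest corner, and the resulting coarsening has $g+1$ parts.

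**Step 4: this coarsening is Gaussian-identifying.** Let $Y,Y'\in\mathcal F_{\rm Gauss}$, and suppose that the flipped queries form a union of parts.

If the centre does not flip, no pin of a retained corner flips. By Lem. 4(1), no retained corner flips entirely. Hence no part flips.

If the centre flips, every marked statement of a seed flips, and so holds in exactly one of $Y$ and $Y'$. Every forest corner flips together with its pins, so by Lem. 4(2) its two pins hold in the same profile. The pins of a retained corner are joined by a path of forest edges, so they too hold in the same profile. By Lem. 4(3), some member of that corner flips, and therefore its whole part flips. Hence every part flips.

Thus $p_{\rm Gauss}\ge g+1$. By (1), (6) and $p\le N/3$,

$$\operatorname{gap}(G)\le p-g\le\Big(\frac29+\frac{5\varepsilon}3\Big)N .$$

Taking $\varepsilon\le3\eta/5$ proves Thm. 3(b). □

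## E PROOF OF THE TOTAL SEPARATION

### E.1 Construction and DAG cost

Put $k=\lceil2\sqrt s\rceil\le n-2$. Choose variables $a,b$ and disjoint sets $V_1,V_2\subseteq V\setminus ab$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Since $|V_1||V_2|=\lfloor k^2/4\rfloor\ge s$, there is a set $E\subseteq V_1\times V_2$ of $s$ pairs.

For each $uv\in E$, a satellite answers $T_{uv}$. The central source answers all six statements within $abw$ for every $w\in V_1\cup V_2$. These sets share only $(ab|\varnothing)$, so the central block has $5k+1$ queries.

Suppose that the queries flipped between $Y,Y'\in\mathcal F_{\rm Amb}$ form a union of blocks. If the central block does not flip, no satellite flips, by Thm. 1(b).

If it flips, (R3) and the shared statement $(ab|\varnothing)$ show that one profile, say $Y$, contains the whole central block, while $Y'$ contains none of it. In a Gaussian realizing $Y$, the variable $X_a$ is independent of $(X_b,X_u,X_v)$, so $T_{uv}\subseteq Y$. If $T_{uv}$ did not flip, $Y'$ would contain $(au|bv)$ and $(av|bu)$. Rule (R1) would then put the central statement $(au|b)$ in $Y'$, which is impossible. So every satellite flips.

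Hence $\mathsf A_{\rm Amb}=\mathsf A_{\rm DAG}=0$.

### E.2 Explicit Gaussian witnesses

Fix $S\subseteq E$ and put $\tau=1/n$. Define a symmetric matrix with unit diagonal by setting, for $u\in V_1$ and $v\in V_2$,

$$\sigma_{au}=\alpha,\qquad\sigma_{av}=\gamma,\qquad\sigma_{bv}=\tau,\qquad\sigma_{ab}=\gamma\tau,\qquad\sigma_{uv}=\tau\,\mathbf 1[uv\in S],$$

with all other off-diagonal entries zero. Let $\Sigma$ use $(\alpha,\gamma)=(\tau^2,\tau)$, and let $\Sigma'$ use $(\alpha,\gamma)=(\tau(1-\tau^2),\tau^2)$. All off-diagonal entries lie in $[0,1/n]$, so both matrices are strictly diagonally dominant and hence positive definite.

For both matrices, the only statement that holds within $abu$ is $(bu|\varnothing)$, and the only one within $abv$ is $(ab|v)$. The central block therefore does not flip.

With unit variances, $(ij|k\ell)$ holds exactly when

$$\sigma_{ij}(1-\sigma_{k\ell}^2)-\sigma_{ik}\sigma_{jk}-\sigma_{i\ell}\sigma_{j\ell}+\sigma_{k\ell}(\sigma_{ik}\sigma_{j\ell}+\sigma_{i\ell}\sigma_{jk})=0 .$$

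Writing $x=\sigma_{uv}$ and using $1-2\tau^2\ne0$, we obtain:

| Statement | Minor | $x=0$, both matrices | $x=\tau$ in $\Sigma$ | $x=\tau$ in $\Sigma'$ |
|---|---|---|---|---|
| $(ab\mid uv)$ | $\tau x(\alpha-\gamma x)$ | holds | holds | fails |
| $(au\mid bv)$ | $(1-\tau^2)(\alpha-\gamma x)$ | fails | holds | fails |
| $(av\mid bu)$ | $\gamma(1-\tau^2)-\alpha x$ | fails | fails | holds |

The flipped queries are exactly $\bigcup_{uv\in S}T_{uv}$. Since $S$ was arbitrary, every union of satellites is a Gaussian difference. A coarsening with at least two parts has a part consisting only of satellites, so it is not identifying. Thus $p_{\rm Gauss}=1$ and $\mathsf A_{\rm Gauss}=s$, which proves Thm. 4(a). □

### E.3 The limit on total separation

Suppose that $\mathsf A_{\rm Gauss}=c-1$. Then no two-part coarsening is identifying, so for every union of blocks, either it or its complement is a Gaussian difference. At least $2^{c-1}$ unions of blocks are therefore differences.

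Choose one query from each block, and let $P$ be the number of truth patterns that Gaussians induce on these $c$ queries. Distinct unions of blocks have distinct restrictions to the chosen queries, so $P^2\ge2^{c-1}$.

Each chosen query asks whether a minor vanishes. This minor is a polynomial of degree at most $d+1$ in the $\nu=\binom n2$ correlations. Rónyai et al. (2001) show that $c$ polynomials of degree at most $d+1$ in $\nu$ variables have at most $\binom{c(d+1)+\nu}{\nu}$ zero patterns. With $\lambda=c/\nu$, this gives

$$2^{c-1}\le\big(e(1+(d+1)\lambda)\big)^{2\nu},\qquad\text{so}\qquad\lambda\le1+2\log_2\!\big(e(d+1)\big)+2\log_2(1+\lambda).$$

Hence $\lambda=O(\log(d+2))$, which proves Thm. 4(b). □
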